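# How Many Critics: The Memory Cost of Target Drift in Multi-Constraint RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lagrangian method for a constrained Markov decision process can train one mixed critic, whose target moves with the multipliers, or one dedicated critic per constraint. We ask how many critics are needed when the architecture and the learning rule are arbitrary. Consider a learner that makes $p$ passes over the transitions of a problem with $S$ states and $m\le S$ constraints, and must reach accuracy $S^{-O(1)}$. We prove that for $p\le m^{1/3}$ it needs $\Omega(mS\log S/p^3)$ bits of memory. This holds even with two actions, discount $1/2$, a constant Slater margin and constant state coverage. Under coverage, dedicated critics use $O(mS\log S)$ bits and $O(\log^2S)$ passes. They are therefore memory-optimal up to logarithmic factors among learners with polylogarithmically many passes, while every learner the size of a mixed critic needs $\Omega(m^{1/3})$ passes. Without coverage, dedicated critics fail too. Already with polylogarithmically many constraints, a learner with polylogarithmically many passes needs $\tilde\Omega(S^2)$ bits, the size of the whole transition model. If suitable multipliers are supplied in advance, one critic suffices in both settings.

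## 1. Introduction

Safe reinforcement learning (RL) is commonly formulated as a constrained Markov decision process (CMDP; Altman, 1999). Applications can have many constraints. A power network, for example, has a voltage limit at every bus and a thermal limit on every line. The designer of a Lagrangian actor–critic method must then decide how many value functions to learn. A *mixed* critic estimates the single signal $r-\sum_i\lambda_ic_i$. *Dedicated* critics estimate the reward and the $m$ costs separately, at $m+1$ times the memory.

Yang, Huang and Wang (2026) argued that this memory is well spent. They observed that the target of a mixed critic drifts whenever $\lambda$ changes, and that the drift adds a term to an upper bound on the actor's bias. An upper bound does not show that the mixed design must fail, however, and theirs vanishes under their own step-size assumption (their Remark O.1). It leaves open whether a better dual controller, a shared network or a compressed set of critics could obtain the same benefit with little memory. It also leaves open whether one critic per constraint is always enough.

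We answer both questions for high-accuracy solutions, by counting only the bits a learner keeps and the passes it makes over its data. Our main contributions are two lower bounds: 1) even under state coverage, a fast learner needs as much memory as $\tilde\Omega(m)$ critics, so dedicated critics cannot be substantially compressed; 2) without coverage, it needs as much memory as $\tilde\Omega(S)$ critics, so it cannot be model-free. Two elementary upper bounds complete the picture.

| Setting | Critics needed for $\mathrm{polylog}\,S$ passes | Result |
|---|---|---|
| Multipliers supplied in advance | $1$ | Proposition 4.2 |
| Multipliers unknown, constant coverage | $\tilde\Theta(m)$ | Theorem 4.5, Proposition 4.6 |
| Multipliers unknown, no coverage, $m\ge\mathrm{polylog}\,S$ | $\tilde\Theta(S)$ | Theorem 4.7 |

## 2. Related Work

Per-constraint estimates appear in CPO (Achiam et al., 2017), while PID-Lagrangian methods (Stooke et al., 2020) stabilize training through the dual update. Ding et al. (2023) obtain linear last-iterate convergence with problem-dependent constants. Gladin et al. (2023) obtain it with $\tilde O(m)$ solves of a scalarized MDP, so with enough passes a single critic can suffice. Lu et al. (2026) give rates polynomial in $1/\varepsilon$ without coverage. Every linear rate in their comparison of last-iterate methods assumes coverage, and Theorem 4.7 gives an obstruction to removing it. Apart from Yang et al. (2026), these works do not analyze the choice of critic architecture.

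Superlinear memory lower bounds are known for one-pass linear prediction (Dagan et al., 2019) and first-order convex optimization (Marsden et al., 2022). In the $m$-dimensional dual problem such bounds are at most about $m^2$, less than one critic when $S>m^2$. Matrix–vector lower bounds (Braverman et al., 2020; Dereziński et al., 2026) restrict how the data are accessed. Multi-pass bounds for linear programs (Guha and McGregor, 2008; Assadi et al., 2019) use explicitly listed rows. Encoding each row as a state–action pair gives an instance that dedicated critics can store outright.

Both of our lower bounds build on pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020). The first chases a real vector through rectangular matrices. The closest precedents we know work over finite fields: Langberg et al. (2020) track min-entropy along a matrix chain, and Cai and Zhu (2026) bound entropy under random projections. Our entropy inequality combines radial isotropic position (Barthe, 1998; Forster, 2002) with the entropic Brascamp–Lieb inequality. The second lower bound uses the polynomial set systems of Nisan and Wigderson (1994).

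## 3. Problem Formulation

A CMDP has $S$ states, $A$ actions, a kernel $P$, a discount $\gamma$, an initial distribution $\rho$, and signals $r,c_1,\dots,c_m$ with values in $[-1,1]$. Thresholds are absorbed into the costs. For a signal $x$, let

$$J_x(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tx(s_t,a_t)=\langle\mu^\pi,x\rangle .$$

Here $\mu^\pi$ is the normalized occupancy measure, and $d^\pi$ denotes its state marginal. The action values $Q_x^\pi$ are normalized in the same way.

We assume feasibility and write $\mathrm{OPT}=\max\{J_r(\pi):J_{c_i}(\pi)\le0\ \forall i\}$. An **$\varepsilon$-solution** is a stationary policy with $J_r\ge\mathrm{OPT}-\varepsilon$ and $J_{c_i}\le\varepsilon$ for all $i$. We call a CMDP **regular** if $A=2$, $\gamma=1/2$, and some policy has $J_{c_i}\le-1/3$ for all $i$.

**Learners.** A $(p,M)$-learner knows everything except $P$. It makes $p$ passes over the records $(s,a,s',P(s'|s,a))$, one per triple, listed in an arbitrary fixed order. It keeps at most $M\ge1$ bits between consecutive records. Computation and random bits are free. From its final memory state it must output an $\varepsilon$-solution with probability at least $2/3$.

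**Counting critics.** A tabular critic consists of $SA$ words of logarithmic length. On regular instances with $m\le S$ and $\varepsilon=S^{-O(1)}$, a learner has *the size of $k$ critics* if $M=O(kS\log S)$. A tabular mixed-critic method, including its actor, multipliers and optimizer state, has $k=O(1)$. Dedicated critics have $k=O(m)$. Networks are counted by the bits in their parameters.

Our lower bounds hold in a stronger model. The records are split into two parts, and the learner has unrestricted access to one part at a time. It visits each part $p$ times and pays only for the memory carried between visits.

We write $\log$ for $\log_2$ and $|\cdot|$ for the Euclidean norm. Differential entropy $h$ and mutual information $I$ are in nats.

## 4. Theoretical Analysis: How Many Critics Multi-Constraint Problems Need

The answer depends on the usual distribution-mismatch condition (Kakade and Langford, 2002).

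**Assumption 4.1** ($C$-coverage). Some optimal stationary policy $\pi^*$ satisfies $d^{\pi^*}\le C(1-\gamma)\rho$.

### 4.1. Mixed Critics with Known Multipliers

When the target does not move, the number of constraints is no obstacle.

**Proposition 4.2** (One critic without drift). *For every feasible CMDP and $\varepsilon\in(0,1)$ there is a multiplier vector, described by $m$ words, with the following property. Given this vector, a learner finds an $\varepsilon$-solution with $O(SA)$ further words and $O\big(\frac1{1-\gamma}\log\frac{mA}{(1-\gamma)\varepsilon}\big)$ passes.*

*Proof.* This is standard entropy-regularized duality; see Appendix F. □

The lower bounds below therefore measure the cost of having to find the multipliers while learning values.

### 4.2. Fewer than $m$ Critics under Coverage

The first lemma says that multiplying a random direction by an independent random matrix adds their entropy deficits *per coordinate*. There is no additive constant, so the inequality can be iterated along a long chain whose dimensions vary.

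**Lemma 4.3** (Entropy of a matrix–vector product). *Let $G$ be a random $N\times k$ matrix, $k\ge2$, with finite second moment and finite entropy. Let $u$ be an independent random unit vector in $\mathbb R^k$, and let $\nu$ be the uniform law on the sphere. Then*

$$\frac{h(Gu\mid u)}{N}\ \ge\ \frac{h(G)}{Nk}-\frac{\mathrm{KL}(u\,\|\,\nu)}{k}.$$

Fix $n,W\ge2$ and an even $L$. Set $n_\ell=n$ for even $\ell$ and $n_\ell=W$ for odd $\ell$. Let $G_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$, $1\le\ell\le L$, have independent standard Gaussian entries, and define

$$v_0=e_1,\qquad v_\ell=G_\ell v_{\ell-1}/|G_\ell v_{\ell-1}|. \tag{1}$$

**Lemma 4.4** (Vector chasing). *Alice holds the $G_\ell$ with odd $\ell$, and Bob holds the others. They exchange $L-1$ alternating messages in a deterministic protocol, Alice first, with $B$ bits in total. Then the transcript $\Pi$ satisfies $I(v_L;\Pi)\le B/W$.*

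*Proof.* See Appendix C for both lemmas. □

**Theorem 4.5** (One critic per constraint is necessary). *There is an absolute constant $c_0>0$ with the following property. Let $1/c_0\le m\le S$ and $1\le p\le m^{1/3}$. Suppose a $(p,M)$-learner finds an $S^{-14}$-solution of every regular CMDP with $S$ states, $m$ constraints and $4$-coverage. Then*

$$M\ \ge\ c_0\,\frac{mS\log S}{p^3}.$$

*Proof sketch.* We place the chain (1) in the transition probabilities, with $L\approx2p$, $n\approx m/p$ and $W\approx S/p$. The dynamics carry the signal through the wide layers without using any constraint, but attenuate it. At each narrow layer, $2n$ constraints force the policy to amplify it again. A solution therefore reveals $v_L$ to accuracy $1/W$, and Lemma 4.4 gives $pM=\Omega(nW\log W)$. Appendix D has the full proof. □

In particular, a learner the size of $k$ critics needs $\Omega((m/k)^{1/3})$ passes, whatever its step sizes, dual controller or representation.

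### 4.3. Dedicated Critics under Coverage

**Proposition 4.6** (One critic per constraint is sufficient). *Under $C$-coverage, with $C$ known, a deterministic learner with dedicated critics finds an $\varepsilon$-solution with $O(mSA)$ words and $O\big(\frac C{1-\gamma}\log^2\frac{2C}\varepsilon\big)$ passes.*

*Proof sketch.* Dedicated critics for $\pi$ give the exact returns of every policy that deviates from $\pi$ only at time zero. The best such deviation solves a linear program, whose multipliers are found without touching the data. This deviation removes a $1/C$ fraction of the error. See Appendix F. □

On the instances of Theorem 4.5 this gives $O(\log^2S)$ passes. For $m=S^{\Omega(1)}$, the gap in passes between dedicated and mixed critics is polylogarithmic versus polynomial.

### 4.4. Dedicated Critics without Coverage

An unconstrained discounted MDP needs no coverage: value iteration solves it with one critic in logarithmically many passes. A few constraints change this.

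**Theorem 4.7** (Without coverage, model-size memory is necessary). *There is an absolute constant $c_0>0$ with the following property. Let $S\ge1/c_0$, $p\ge1$ and $m\ge(40p\log S)^4$. Suppose a $(p,M)$-learner finds an $S^{-3}$-solution of every regular CMDP with $S$ states and $m$ constraints. Then*

$$M\ \ge\ c_0\,\frac{S^2}{(p\log S)^{14}}.$$

*Proof sketch.* We embed pointer chasing over almost $S^2$ pointers into $S$ states. The policy selects one half of a pointer by walking to a state, and the other half by acting after a random transition. The constraints make a polynomial encoding of each selected pointer match the successor of the previous one. Each link loses only a small additive amount, so a long chain survives at polynomial accuracy. Appendix E has the full proof. □

Storing $P$ takes $O(S^2\log S)$ bits and one pass. The bound is therefore tight up to logarithmic factors when $p$ is polylogarithmic. For $m\le S^{1/5}$, it implies that every learner the size of dedicated critics needs $\tilde\Omega(m^{1/4})$ passes.

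## 5. Conclusion

Unknown multipliers have a memory cost that no architecture avoids. For high-accuracy solutions in few passes, this cost is one critic per constraint under coverage, up to logarithmic factors. This supports the design recommended by Yang et al. (2026) against every alternative in our model. Without coverage, the cost rises to the size of the transition model.

## A. Limitations

The lower bounds are worst-case statements about inverse-polynomial accuracy. They do not address constant accuracy, sample complexity, or problems with low-dimensional structure. The order of the records is worst-case. This is immaterial for full-batch methods, but we prove nothing for randomly shuffled records. We do not claim that the exponents of $p$ or of the accuracy are optimal, and the exact trade-off for polynomially many passes remains open.

## B. Two Tools for the Lower Bounds

We first build a *core*: an MDP with two actions, $\gamma=1/2$, and signals $r,c_i$. For a core, define

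$$\Psi(\pi)=J_r(\pi)-\max\{0,\max_iJ_{c_i}(\pi)\},\qquad\Psi^*=\max_\pi\Psi(\pi).$$

Its *completion* adds an isolated absorbing state with initial mass $2/3$, and scales the core's initial distribution by $1/3$. At the new state, one action sets all signals to $0$ and the other sets them all to $-1$. We write $\bar J$ for returns in the completion. Cores can be padded with unreachable states and zero costs, so it suffices to use at most $S$ states and $m$ constraints.

**Lemma B.1** (Completion). *The completion is regular, and each of its $\varepsilon$-solutions satisfies*

$$\Psi^*-3\varepsilon\ \le\ 3\bar J_r(\pi)\ \le\ \Psi(\pi)+3\varepsilon .$$

*Proof.* Let $w$ be the probability of the second action at the new state. Then $3\bar J_x=J_x-2w$ for every signal $x$. Taking $w=1$ gives regularity. Taking the smallest feasible $w$ gives $3\,\mathrm{OPT}=\Psi^*$, and hence the first inequality. An $\varepsilon$-solution has $\max\{0,\max_iJ_{c_i}\}\le2w+3\varepsilon$, which gives the second. □

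Next, let $X_1,\dots,X_L$ be independent, with Alice holding the odd indices and Bob the even ones. Let $v_0$ be fixed, and let $v_\ell$ be a function of $(X_\ell,v_{\ell-1})$. Consider a deterministic protocol with alternating messages $\Pi=(\Pi_1,\dots,\Pi_{L-1})$, Alice first, and $B$ bits in total. Put $Z_\ell=(\Pi_j,v_j)_{j<\ell}$. Thus $Z_1$ is trivial and $Z_L$ contains $\Pi$.

**Lemma B.2** (Chains). *(a) For $\ell<L$, the variable $X_{\ell+1}$ is independent of $(\Pi_\ell,v_\ell)$ given $Z_\ell$. (b) We have $\sum_{\ell<L}I(X_{\ell+1};Z_\ell)\le B$.*

*Proof.* The pair $(\Pi_\ell,v_\ell)$ is a function of $Z_\ell$ and the input of the owner of $X_\ell$. Conditioning on a function of one of two independent variables preserves their independence. By induction, the two players' inputs are independent given $Z_\ell$. The other player owns $X_{\ell+1}$, which proves (a).

Since $Z_\ell$ is a function of $(\Pi,X_{\le\ell})$, we have $I(X_{\ell+1};Z_\ell)\le I(X_{\ell+1};\Pi\mid X_{\le\ell})$. By the chain rule these terms sum to at most the entropy of $\Pi$, which proves (b). □

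In both constructions, each record depends on at most one $X_\ell$. We list the records that depend on Alice's input first. The players then simulate a $(p,M)$-learner with $2p$ messages of $M$ bits, and the last message determines the output. By averaging, we fix the learner's random bits so that it succeeds with probability at least $2/3$ over the instance.

## C. Detailed Proofs for the Entropy Lemmas

We use two known inequalities.

*Donsker–Varadhan.* For a measurable $f$ bounded below, $\mathbb Ef(u)\le\mathrm{KL}(u\|\nu)+\ln\int e^f\,d\nu$.

*Entropic Brascamp–Lieb* (Carlen and Cordero-Erausquin, 2009; see also Lehec, 2013, §3.4). Let finitely many orthogonal projections $P_i$ of a Euclidean space and weights $w_i\ge0$ satisfy $\sum_iw_iP_i=\mathrm{Id}$. If $X$ has finite second moment and finite entropy, then $h(X)\le\sum_iw_ih(P_iX)$, where each entropy is taken on the range of $P_i$.

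**Proof of Lemma 4.3.** We may assume $D=\mathrm{KL}(u\|\nu)<\infty$.

*Step 1: isotropic position.* Consider the continuous function $\phi(T)=\mathbb E\ln|Tu|$ on $k\times k$ matrices of determinant one. If $e$ is a top right singular vector of $T$, then $|Tu|\ge\|T\|\,|\langle e,u\rangle|$. Donsker–Varadhan with $f=-\frac12\ln|\langle e,\cdot\rangle|$ gives

$$\phi(T)\ge\ln\|T\|-2D-2\ln\int|u_1|^{-1/2}d\nu .$$

The integral is finite, so $\phi$ attains its minimum at some $T$. Put $\theta=Tu/|Tu|$. Differentiating $\phi(e^{tY}T)$ at $t=0$ shows that $\mathbb E\,\theta^\top Y\theta=0$ for every symmetric traceless $Y$. Hence $\mathbb E\,\theta\theta^\top=\mathrm{Id}/k$.

*Step 2: the scale factor.* In polar coordinates, $\int|Tu|^{-k}d\nu$ is the volume of $\{x:|Tx|\le1\}$ divided by that of the unit ball. This ratio is one. Donsker–Varadhan with $f=-k\ln|T\cdot|$ gives $\phi(T)\ge-D/k$.

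*Step 3: projections.* Let $G'=GT^{-1}$, so that $h(G')=h(G)$. For a fixed unit vector $\vartheta$, let $g(\vartheta)=h(G'\vartheta)$. The second moment bounds $g$ above. It also bounds the entropy of the restriction of $G'$ to $\vartheta^\perp$ above, so subadditivity bounds $g$ below.

By Carathéodory's theorem, some finitely supported law on the sphere gives the same means of $\theta\theta^\top$ and $g(\theta)$ as the law of $\theta$. Under this law, the orthogonal projections $Y\mapsto Y\vartheta\vartheta^\top$ of $\mathbb R^{N\times k}$ average to $\mathrm{Id}/k$. Brascamp–Lieb gives $h(G')\le k\,\mathbb Eg(\theta)$.

Finally, $Gu=|Tu|\,G'\theta$, so

$$h(Gu\mid u)=\mathbb Eg(\theta)+N\phi(T)\ge h(G)/k-ND/k.\qquad\square$$

**Proof of Lemma 4.4.** Use Lemma B.2 with $X_\ell=G_\ell$. Each $v_\ell$ is marginally uniform, so

$$a_\ell:=I(v_\ell;Z_\ell)/n_\ell=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(v_\ell\mid Z_\ell)\,\|\,\nu\big)/n_\ell,\qquad a_1=0.$$

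Let $h_0=\frac12\ln(2\pi e)$ and $I_\ell=I(G_{\ell+1};Z_\ell)\le B$. Each matrix has $nW$ entries, so $h(G_{\ell+1}\mid Z_\ell)=nWh_0-I_\ell$. Put $Y=G_{\ell+1}v_\ell$. Lemma B.2(a), followed by Lemma 4.3 conditionally on $Z_\ell$, gives

$$h(Y\mid Z_{\ell+1})=h(Y\mid Z_\ell,v_\ell)\ge n_{\ell+1}\Big(h_0-\frac{I_\ell}{nW}-a_\ell\Big).$$

Marginally, $Y$ is standard Gaussian, so $h(Y)=n_{\ell+1}h_0$. Since $v_{\ell+1}$ is a function of $Y$, we obtain $a_{\ell+1}\le a_\ell+I_\ell/(nW)$. Lemma B.2(b) now yields $I(v_L;\Pi)\le na_L\le B/W$. □

## D. Detailed Proof for Theorem 4.5

Set $K=p+1$, $L=2K$, $n=\lfloor m/(12p)\rfloor$ and $W=\lfloor S/(12p)\rfloor$. For large $m$ we have $4\le L\le n\le W$ and $W\ge\sqrt S$. Let $\varepsilon=S^{-14}\le W^{-14}$.

Draw the matrices of (1). Obtain $\hat G_\ell$ from $G_\ell/W$ by clipping each entry to $[-1,1]$ and rounding it to a multiple of $W^{-13}$.

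**The dynamics.** The states are $(\ell,i,b)$ with $0\le\ell\le L$, $i\in[n_\ell]$ and $b=\pm1$. The initial mass of such a state is $1/(2(L+1)n_\ell)$. The actions are $a=\pm1$. Define the *outgoing sign* as $o=a$ in even layers and $o=b$ in odd layers. For $\ell<L$, let

$$P\big((\ell+1,i',b')\mid(\ell,i,b),a\big)=\frac{1+o\,b'\,\hat G_{\ell+1}[i',i]}{2n_{\ell+1}}.$$

From layer $L$ the process moves to a uniform state of layer $0$.

The pair $(\ell,i)$ follows a Markov chain that does not depend on the policy and starts in its stationary law. Its occupancy is therefore $1/((L+1)n_\ell)$. Hence $d^\pi\le2\rho$ for every policy, both in the core and in its completion. This is $4$-coverage.

Let $x_\ell[i]$ and $z_\ell[i]$ be the conditional means of $o$ and $b$ given $(\ell,i)$ under $\mu^\pi$. Multiply the flow equation $d^\pi=\frac12\rho+\frac12P^\top\mu^\pi$ at $(\ell+1,i',b')$ by $b'$, and sum over $b'$. This gives

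$$z_{\ell+1}=\hat G_{\ell+1}x_\ell/(2n_\ell).$$

In odd layers $x_\ell=z_\ell$. Therefore, for $1\le j\le K$,

$$z_{2j}=\kappa\hat F_jx_{2j-2},\qquad\hat F_j=\frac{W^2\hat G_{2j}\hat G_{2j-1}}{\sqrt{nW}},\qquad\kappa=\frac1{4W^2\sqrt{nW}}. \tag{2}$$

Note that $W^{-3}/4\le\kappa\le W^{-2}/4$.

**The signals.** The reward is zero. Each pair $(2j,i)$ has two costs, supported on the two states $(2j,i,\cdot)$. They equal $\pm(\kappa a-b)/2$ if $j\ge1$, and $\pm\kappa(a-W^{-2}\mathbf 1\{i=1\})/2$ if $j=0$. The completion has at most $2(L+1)W+1\le S$ states and $2(K+1)n\le m$ constraints. By (2),

$$\Psi(\pi)=-\frac{\kappa\,\Delta(\pi)}{2(L+1)n},\qquad\Delta(\pi)=\max\Big\{\|x_0-W^{-2}e_1\|_\infty,\ \max_j\|x_{2j}-\hat F_jx_{2j-2}\|_\infty\Big\}.$$

**A good event.** Put $F_j=G_{2j}G_{2j-1}/\sqrt{nW}$. Let $\mathcal E$ be the event that:

1. all entries of all $G_\ell$ lie in $[-W,W]$;
2. $\|F_j\cdots F_{i+1}\|_F\le W^2$ for all $0\le i<j\le K$;
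3. $|F_K\cdots F_1e_1|\ge1/W$.

Condition 1 fails with probability at most $2W^3e^{-W^2/2}$. Each product in condition 2 has expected squared Frobenius norm $n$, so that condition fails with probability at most $K^2n/W^4\le1/W$. The square of the norm in condition 3 is a product of independent variables $\chi^2_{n_\ell}/n_\ell$. Its inverse has mean $\prod_\ell n_\ell/(n_\ell-2)\le e^4$, so condition 3 fails with probability at most $e^4/W^2$. Thus $\Pr(\mathcal E)\ge5/6$ for large $W$.

**A solution reveals $v_L$.** Assume $\mathcal E$ and put $y_j=W^{-2}F_j\cdots F_1e_1$. Then $y_j\in[-1,1]^n$, $|y_K|\ge W^{-3}$ and $y_K/|y_K|=v_L$.

The entries of $W\hat G_\ell-G_\ell$ are at most $W^{-12}$ in absolute value. Hence $\|(\hat F_j-F_j)x\|_\infty\le2W^{-9}$ for $x\in[-1,1]^n$. The policy with mean action $y_j[i]$ at both states $(2j,i,\cdot)$ therefore has $\Delta\le2W^{-9}$.

By Lemma B.1, an $\varepsilon$-solution $\pi$ has $\Psi(\pi)\ge\Psi^*-6\varepsilon$. It follows that

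$$\Delta(\pi)\le2W^{-9}+12(L+1)n\varepsilon/\kappa\le98W^{-9}.$$

So $\|x_0-y_0\|_\infty$ and all $\|x_{2j}-F_jx_{2j-2}\|_\infty$ are at most $100W^{-9}$. Unrolling this recursion and using condition 2,

$$|x_L-y_K|\le(K+1)\,W^2\sqrt n\cdot100W^{-9}\le100W^{-2}|y_K|.$$

The vector $x_L$ depends on $P$ as well as on $\pi$, so we replace it. Let $\bar a(i,b)$ be the mean action of $\pi$ at $(L,i,b)$, and put $\hat x[i]=\frac12\sum_b\bar a(i,b)$. Since $x_L[i]=\frac12\sum_b(1+bz_L[i])\,\bar a(i,b)$, equation (2) gives

$$|\hat x-x_L|\le|z_L|\le\kappa\big(|x_L|+\sqrt n\,\Delta(\pi)\big)\le W^{-2}|y_K|.$$

The unit vector $\hat v=\hat x/|\hat x|$ is a function of $\pi$ alone. It satisfies $|\hat v-v_L|\le202W^{-2}\le1/W$.

**Counting information.** Simulate the learner as in Appendix B, and append one empty message. This gives $L-1$ messages and $B=2pM$. With probability at least $1/2$, the transcript determines a unit vector within $1/W$ of $v_L$.

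If $v_L$ were independent of the transcript, this event would have probability at most $W^{-(n-1)}$, which bounds the measure of a spherical cap of radius $1/W$. Data processing and Lemma 4.4 give

$$\frac{2pM}W\ \ge\ I(v_L;\Pi)\ \ge\ \frac{n-1}2\ln W-\ln2\ \ge\ \frac n4\ln W .$$

Therefore $M\ge nW\ln W/(8p)=\Omega(mS\log S/p^3)$. □

## E. Detailed Proof for Theorem 4.7

**Pointer chasing.** The following is a version of the classical bound (Nisan and Wigderson, 1993; Yehudayoff, 2020). Let $\mathcal V$ be a finite set and fix $v_0\in\mathcal V$. Let $X_\ell:\mathcal V\to\mathcal V$ for $\ell<L$ and $X_L:\mathcal V\to\{0,1\}$ be independent uniform functions. Put $v_\ell=X_\ell(v_{\ell-1})$.

**Lemma E.1.** *In the setting of Lemma B.2, if the bit $v_L$ can be guessed from $\Pi$ with probability at least $2/3$, then $B\ge|\mathcal V|/(18L)$.*

*Proof.* Let $\tau_\ell$ be the expected total variation distance of $\mathrm{law}(v_\ell\mid Z_\ell)$ from uniform. Then $\tau_1=0$ and $\tau_L\ge1/6$. Let $\xi(z,v)\in[0,1]$ be the distance of $\mathrm{law}(X_{\ell+1}(v)\mid Z_\ell=z)$ from uniform. By Lemma B.2(a),

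$$\tau_{\ell+1}=\mathbb E\,\xi(Z_\ell,v_\ell)\le\tau_\ell+\frac1{|\mathcal V|}\sum_v\mathbb E\,\xi(Z_\ell,v)\le\tau_\ell+\sqrt{\frac{I(X_{\ell+1};Z_\ell)}{2|\mathcal V|}}.$$

The last step uses Pinsker's inequality, Jensen's inequality and the independence of the values $X_{\ell+1}(v)$. Cauchy–Schwarz and Lemma B.2(b) give $\tau_L\le\sqrt{LB/(2|\mathcal V|)}$. □

**Parameters.** Put $\Gamma=p\log S$. We may assume $\Gamma^7\le S$, since otherwise the claim follows from $M\ge1$. Let $L=2p+3\le5p$, and choose a prime $q\in[20\Gamma,40\Gamma]$. Let $D$ be the largest integer with $2Lq^{D+4}\le S$. For large $S$ we have $1\le D\le\log S$. Put $N=q^D$, $\delta=D/q$ and $\Lambda=Lq^2$. Then

$$L\delta\le1/4,\qquad N>S/(2Lq^5). \tag{3}$$

Let $\mathcal P$ be the set of the $N$ polynomials over $\mathbb F_q$ of degree less than $D$. The pointers are the pairs $v=(f,g)\in\mathcal V=\mathcal P^2$. For $t\in\mathbb F_q$, define the polynomial

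$$\alpha_{v,t}(X)=g(X)+f(t)X^D.$$

Let $\mathrm{agr}(\alpha,\alpha')$ be the fraction of points of $\mathbb F_q$ where $\alpha$ and $\alpha'$ agree. For distinct polynomials of degree at most $D$, it is at most $\delta$.

**The dynamics.** The core consists of $L$ blocks and an absorbing sink. It starts at the root of a uniformly chosen block. Block $\ell$ contains:

- a binary decision tree of depth $T=\lceil\log N\rceil$, whose leaves are identified with the *rows* $(\ell,f)$, $f\in\mathcal P$, so that every row is reachable;
- a *gate* $(\ell,t,\alpha,e,y)$ for all $t,e,y\in\mathbb F_q$ and every polynomial $\alpha$ of degree at most $D$.

At row $(\ell,f)$, under either action, draw $g\in\mathcal P$ and $t,e\in\mathbb F_q$ uniformly, and put $v=(f,g)$.

- If $\ell<L$, move to the gate $\big(\ell,t,\alpha_{v,t},e,\alpha_{X_\ell(v),t}(e)\big)$.
- If $\ell=L$, move to the gate $(L,t,\alpha_{v,t},e,0)$ when $X_L(v)=1$, and to the sink otherwise.

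Every gate leads to the sink. The transitions of block $\ell$ depend only on $X_\ell$. The completion has at most $L(3N+q^{D+4})+2\le S$ states.

**The signals.** There is one constraint for each tuple $(\ell,t,e,y)$ with $1\le\ell<L$. Their number is less than $Lq^3\le q^4\le m$. The two actions at a gate are *fire* and *skip*, and all signals are zero except when a gate fires. Firing $(\ell,t,\alpha,e,y)$ gives:

- cost $1$ in constraint $(\ell,t,e,y)$, if $\ell<L$;
- cost $-1/q$ in each constraint $(\ell-1,t,e',\alpha(e'))$, $e'\in\mathbb F_q$, if $\ell>1$;
- reward $\big(\mathbf 1\{\ell=1\}\,\mathrm{agr}(\alpha,\alpha_{v_0,t})-\delta\big)/\Lambda$.

Gates are visited only at time $T+1$. Within one block, each value of $g$ accounts for occupancy $\omega=2^{-T-2}/(LN)$ at that time. Put

$$\beta=\omega/\Lambda\ \ge\ (8L^2q^2N^2)^{-1}\ \ge\ S^{-2}.$$

**Lemma E.2.** *If $v_L=1$, then $\Psi^*\ge3\beta/4$. If $v_L=0$, then $\Psi^*\le\beta/4$.*

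*Proof.* Write $v_\ell=(f_\ell,g_\ell)$ for $\ell<L$. Call the constraints $(\ell,t,e,\alpha_{v_\ell,t}(e))$, $1\le\ell<L$, *marked*.

Suppose $v_L=1$. In block $\ell$, walk to row $f_{\ell-1}$, and fire exactly at the gates with $\alpha=\alpha_{v_{\ell-1},t}$. Such a gate is reached precisely when $g=g_{\ell-1}$. So one gate fires for each $(t,e)$, with occupancy $\omega/q^2$.

Each marked constraint of level $\ell$ receives $\omega/q^2$ from block $\ell$. It receives $q\cdot(\omega/q^2)(-1/q)$ from block $\ell+1$. No other constraint receives anything, so all costs have zero return. The reward is $(1-L\delta)\beta\ge3\beta/4$.

Suppose $v_L=0$. Let $\lambda$ equal $1/\Lambda$ on the marked constraints and zero elsewhere. Then $\|\lambda\|_1\le1$, so $\Psi(\pi)\le J_{r-\lambda\cdot c}(\pi)$ for every $\pi$. When $(\ell,t,\alpha,e,y)$ fires,

$$\Lambda\,(r-\lambda\cdot c)=\mathrm{agr}(\alpha,\alpha_{v_{\ell-1},t})-\delta-\mathbf 1\{\ell<L,\ y=\alpha_{v_\ell,t}(e)\}. \tag{4}$$

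This is at most $1$, and it can be positive only if $\alpha=\alpha_{v_{\ell-1},t}$. From row $(\ell,f)$, that requires $g=g_{\ell-1}$ and $f(t)=f_{\ell-1}(t)$. There are two cases.

- If $f=f_{\ell-1}$, then $v=v_{\ell-1}$. For $\ell<L$ the indicator in (4) equals one, and for $\ell=L$ the process moves to the sink. There is no positive contribution.
- If $f\ne f_{\ell-1}$, then $f(t)=f_{\ell-1}(t)$ for at most a $\delta$ fraction of the values of $t$.

Each block therefore contributes at most $\delta\omega/\Lambda$. By (3), $\Psi^*\le L\delta\beta\le\beta/4$. □

**The reduction.** The players simulate the learner with $2p$ messages, after which both know its output $\pi$. Alice sends the contribution of her blocks to $J_r(\pi)$, rounded to within $\varepsilon=S^{-3}$. Bob then knows $3\bar J_r(\pi)$ to within $\varepsilon$.

If the learner succeeded, Lemma B.1 shows that Bob knows $\Psi^*$ to within $4\varepsilon<\beta/4$. By Lemma E.2 he can announce $v_L$. The protocol has $2p+2=L-1$ messages, so Lemma E.1 gives

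$$2pM+O(\log S)\ge N^2/(18L).$$

By (3), $N^2/(pL)=\Omega(S^2\log^4S/\Gamma^{14})$. Since $S^2\ge\Gamma^{14}$, this dominates the $O(\log S)$ term for large $S$. Hence $M=\Omega(S^2/\Gamma^{14})$. □

## F. Detailed Proofs for the Upper Bounds

We use two standard facts. First, every policy has the same occupancy measure as the stationary policy obtained by normalizing that measure at each state (Altman, 1999). Second, stationary policies satisfy the performance difference identity (Kakade and Langford, 2002):

$$J_x(\pi')-J_x(\pi)=\frac1{1-\gamma}\sum_{s,a}d^{\pi'}(s)\,(\pi'-\pi)(a|s)\,Q_x^\pi(s,a). \tag{5}$$

One pass applies $P$ or $P^\top$ to all stored tables. The evaluation iterations below are $\gamma$-contractions, so words of logarithmic length keep rounding errors within the stated tolerances.

**Proof of Proposition 4.2.** Let $\mathcal H(\mu)\in[0,\ln A]$ be the conditional entropy of the action given the state under $\mu$. It is concave. Put $\tau=\varepsilon/(2A)$. The function $\langle\mu,r-\lambda\cdot c\rangle+\tau\mathcal H(\mu)$ has a saddle point $(\mu^\circ,\lambda^\circ)$ over occupancy measures $\mu$ and $\lambda\in[0,6/\varepsilon]^m$. Comparison with an optimal policy gives

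$$\langle\mu^\circ,r\rangle-\frac6\varepsilon\sum_i\langle\mu^\circ,c_i\rangle^+\ge\mathrm{OPT}-\varepsilon/2 .$$

Returns lie in $[-1,1]$, so $\mu^\circ$ is the occupancy measure of an $(\varepsilon/2)$-solution.

The measure $\mu^\circ$ also maximizes the entropy-regularized return of the scalar signal $r-\lambda^\circ\cdot c$. The unique maximizing occupancy measure is that of the softmax policy of the soft-optimal action values. Soft value iteration computes these values by a $\gamma$-contraction (Geist et al., 2019), using one critic.

The fixed point is Lipschitz in $\lambda$, the softmax is Lipschitz in the values, and the returns are Lipschitz in the policy by (5). All three constants are polynomial in $m$, $A$, $1/\varepsilon$ and $1/(1-\gamma)$. Rounding $\lambda^\circ$ to logarithmically many bits and stopping after the stated number of passes therefore costs at most $\varepsilon/2$. □

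**Proof of Proposition 4.6.** The argument adapts conservative policy improvement (Kakade and Langford, 2002; Bhandari and Russo, 2021) to a constrained subproblem like that of CPO.

Put $\eta=\varepsilon/(6C)$, $e_0=2$ and $e_{t+1}=(1-1/C)e_t+3\eta$. Then $e_t\le\varepsilon$ for $t=\lceil C\ln(4/\varepsilon)\rceil$. Any policy $\pi_0$ is an $e_0$-solution. Given an $e_t$-solution $\pi_t$, perform three steps.

1. Compute critics $\hat Q_x$ within $\eta$ of $Q_x^{\pi_t}$ in sup norm, for all signals in parallel.
2. Find a decision rule $\sigma$ maximizing $\sum_{s,a}\rho(s)\sigma(a|s)\hat Q_r(s,a)$ subject to $\sum_{s,a}\rho(s)\sigma(a|s)\hat Q_{c_i}(s,a)\le(1-1/C)e_t+\eta$ for all $i$.
3. Let $\mu$ be the occupancy measure of the policy that uses $\sigma$ at time zero and $\pi_t$ afterwards. Compute $\hat\mu\ge0$ with $\|\hat\mu-\mu\|_1\le(1-\gamma)\eta/2$. Set $\pi_{t+1}(\cdot|s)\propto\hat\mu(s,\cdot)$, arbitrarily where $\hat\mu(s,\cdot)=0$.

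Let $\theta(s)=d^{\pi^*}(s)/(C(1-\gamma)\rho(s))\in[0,1]$, with $0/0=0$. Put $\sigma^*=\pi_t+\theta(\pi^*-\pi_t)$. By (5), every signal satisfies

$$\sum_{s,a}\rho(s)\sigma^*(a|s)Q_x^{\pi_t}(s,a)=(1-1/C)J_x(\pi_t)+J_x(\pi^*)/C .$$

Hence $\sigma^*$ is feasible in step 2. Also $\langle\mu,x\rangle=\sum_{s,a}\rho(s)\sigma(a|s)Q_x^{\pi_t}(s,a)$. The reward gap and the violations of $\mu$ are therefore at most $(1-1/C)e_t+2\eta$.

Let $\pi'$ be the stationary policy with occupancy measure $\mu$. Then

$$\sum_sd^{\pi'}(s)\,\|\pi'(\cdot|s)-\pi_{t+1}(\cdot|s)\|_1\le2\|\hat\mu-\mu\|_1 .$$

By (5), replacing $\pi'$ with $\pi_{t+1}$ changes each return by at most $\eta$. Thus $\pi_{t+1}$ is an $e_{t+1}$-solution.

Since $C\ge1/(1-\gamma)$, steps 1 and 3 take $O\big(\frac1{1-\gamma}\log\frac{2C}\varepsilon\big)$ passes each, and step 2 takes none. Only $O(m)$ tables are carried between records. □
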